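\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Span}{span}
\newcommand{\SE}{\mathrm{SE}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\epsilon}

\title{Data-Dependent Noise Removes the Bias of\\ Non-Isotropic Noise in PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Known guarantees for Principal Component Analysis (PCA) in non-isotropic and data-dependent noise contain one bias term for each kind of noise. We ask whether one noise can be used against the other, and show that for Gaussian data it can. Additive Gaussian noise of unknown covariance, on its own, makes the signal subspace unidentifiable. When data-dependent noise is also present, the bias due to the additive noise can be removed completely, whatever its covariance and power. Suppose the data-dependent noise has small relative amplitude $q$, moves energy at least $\gamma q^2$ out of the subspace from each signal direction, and puts energy at most $bq^2$ into any one direction. If $\gamma\le 2b$, recovery is impossible. If $\gamma>2b$, a polynomial-time estimator attains error of order $\sqrt b\,q+\nu^2n/(q^2\sqrt\alpha)$ from $\alpha$ samples in $\R^n$, where $\nu\ge1$ bounds the additive noise-to-signal ratio. For fixed rank and condition number this rate is minimax optimal. For small $b$, an iteratively weighted PCA attains it for every $q\le1$.
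\end{abstract}

\section{Introduction}
PCA finds a low-dimensional signal subspace from the covariance of the observed data. Isotropic noise does not move the eigenvectors of this covariance, but non-isotropic noise does, and the resulting error persists however many samples are taken. If the signal and the noise are both Gaussian, only the sum of their covariances can be learned, so no other method does better without further information.

Vaswani and Narayanamurthy \cite{vn} analyzed PCA when non-isotropic noise is accompanied by a second noise that depends linearly on the signal. In their bound the two biases add. However, the second noise is generated by the signal and not by the first noise, so it may reveal which is which. This work determines when it does, and at what cost in samples.

{\em Notation.}
We write $A'$ for the transpose, and $\|A\|$, $\|A\|_F$, $\|A\|_*$ for the spectral, Frobenius and nuclear norms. Also $\langle A,B\rangle=\tr(A'B)$. A basis matrix $P$ has orthonormal columns, and $P_\perp$ is a basis matrix for the orthogonal complement of its span. The subspace error is $\SE(\hat P,P)=\|(I-\hat P\hat P')P\|$. It is a metric on subspaces of a given dimension. The time average $\frac1\alpha\sum_{t=1}^\alpha$ is written $\av$. The letters $C,c$ denote positive numerical constants that may change between uses.

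{\em Problem Setting.}
Following \cite{vn}, we observe, for $t=1,\dots,\alpha$,
\begin{equation}\label{model}
y_t=\ell_t+w_t+v_t\in\R^n,\qquad \ell_t=Pa_t,\qquad w_t=M_t\ell_t .
\end{equation}
Here $P$ is an $n\times r$ basis matrix, the $M_t$ are unknown deterministic matrices, and $v_t$ has unknown covariance $\Sigma_v$. We want to estimate $\Span(P)$. Each $M_t$ acts on a single sample, and no smoothness in $t$ is assumed.

{\em The weighted PCA solution.}
Ordinary PCA takes the top eigenvectors of $D=\av y_ty_t'$. We use instead
\begin{equation}\label{Khat}
\hat\K(X)=\av\big[(y_t'Xy_t)\,y_ty_t'\big]-\tr(XD)\,D-2DXD,
\end{equation}
where $X$ projects away from the current subspace estimate. Thus each sample is weighted by its residual energy. The residual due to $w_t$ is large when the signal is large, so the weights favor the signal directions. The last two terms cancel what a fixed Gaussian law would contribute. The matrix \eqref{Khat} is the classical fourth-order cumulant matrix \cite{jade}.

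{\em Related Work.}
Existing remedies for non-isotropic noise need structure in $\Sigma_v$, repeated measurements, a non-Gaussian signal, or a covariance that can be estimated separately at different times. We use none of these. Sec.~\ref{related} gives details and credits the ideas that we borrow.

{\em Contributions.}
We add to the conditions of \cite{vn} a lower bound, $\gamma$, on the data-dependent noise, and prove three things for Gaussian data.
\begin{enumerate}
\item The bias due to $\Sigma_v$ can be removed for every $\Sigma_v$. When the parameter $b$ of \cite{vn} is small, iterating \eqref{Khat} suffices (Theorem~\ref{simple}).
\item For small $q$, the exact threshold for this is $\gamma=2b$, and a polynomial-time estimator works everywhere above it (Theorems~\ref{general} and~\ref{lower}).
\item Our error bounds are optimal in $n,\alpha,q,b$ and the power of $v_t$, with no logarithmic loss (Corollary~\ref{minimax}). The minimax error first decreases and then increases as the data-dependent noise grows.
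\end{enumerate}
To our knowledge, these are the first recovery guarantees for \eqref{model} that allow an arbitrary $\Sigma_v$.

{\em Paper Organization.}
Sec.~\ref{main} contains the results and Sec.~\ref{related} compares them with earlier work. Sec.~\ref{apps} treats missing signal entries, and Sec.~\ref{concl} concludes. Full proofs are in the appendices.

\section{Main Results}\label{main}

\subsection{Basic assumptions}
We choose units in which every signal eigenvalue is at least one.

\begin{assumption}[Gaussian signal and additive noise]\label{gauss}
The vectors $a_t\sim N(0,\Lambda)$ and $v_t\sim N(0,\Sigma_v)$ are mutually independent, with $I\preceq\Lambda\preceq fI$ and $\|\Sigma_v\|\le\nu$.
\end{assumption}

\begin{assumption}[Data-dependent noise]\label{ddn}
Let $E_t=M_tP$ and $\Psi=I-PP'$. For some $q,b,\gamma\in(0,1]$,
\[
\max_t\|E_t\|\le q,\qquad \av E_tE_t'\preceq bq^2I_n,\qquad \av E_t'\Psi E_t\succeq\gamma q^2I_r .
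\]
\end{assumption}

We write $\mathcal M$ for the class of models that satisfy both assumptions with given parameters.

The first two conditions of Assumption~\ref{ddn} restate those of \cite{vn}. There, $M_t=M_{2,t}M_{1,t}$ with $\|M_{1,t}P\|\le q$, $\|M_{2,t}\|\le1$ and $\|\av M_{2,t}M_{2,t}'\|\le b$. This implies our two conditions. Conversely, $M_{2,t}=E_t/q$ and $M_{1,t}=qP'$ reproduce $w_t$.

The third condition is new. It says that every signal direction does produce noise. Taking traces shows that $b\ge\gamma r/n$. If the $E_t/q$ are independent uniformly random basis matrices and $r\ll n\ll\alpha$, then $\gamma\approx1$ and $b\approx r/n$.

Second moments are of no use over $\mathcal M$. When $\nu\ge4f$, the choice $\Sigma_v=\nu I-\av(P+E_t)\Lambda(P+E_t)'$ gives $\E D=\nu I$ for every $P$.

\begin{definition}\label{def}
Let $\Sigma_t=\E y_ty_t'$, $\Sigma=\av\Sigma_t$ and $\Delta_t=\Sigma_t-\Sigma$. For symmetric $X$, put
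\[
\K(X)=\av\big[\tr(X\Delta_t)\Delta_t+2\Delta_tX\Delta_t\big].
\]
For a self-adjoint linear map $\cR$ on symmetric matrices, put $\cR(X,Y)=\langle\cR(X),Y\rangle$ and
\[
\|\cR\|_\diamond=\max\big\{\|\cR\|_{F\to F},\ \|\cR(I)\|,\ |\cR(I,I)|\big\},
\]
where $\|\cdot\|_{F\to F}$ is the operator norm induced by the Frobenius norm. Finally, for a large numerical constant $C_0$, put
\[
\delta=C_0(\nu+rf)^2\,n/\sqrt\alpha .
\]
\end{definition}
The map $\K$ does not depend on $\Sigma_v$. Lemma~\ref{conc} shows that $\hat\K$ estimates it to within $\delta$.

\subsection{Result for small $b$}
We begin with the regime emphasized in \cite{vn}, where the noise directions change a lot over time. The estimator needs to know only $r$.

\begin{theorem}[Weighted PCA]\label{simple}
Let $X_0=I$. For $k\ge1$, let $\hat P_k$ hold the top $r$ eigenvectors of $\hat\K(X_{k-1})$, and let $X_k=I-\hat P_k\hat P_k'$. Suppose that Assumptions~\ref{gauss} and~\ref{ddn} hold, that $\alpha\ge n^2$, and that $32f^2(\sqrt b+rb)\le\gamma$. Then, with probability at least $1-Ce^{-cn}$, for all $k\ge1$,
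\[
\SE(\hat P_k,P)\le 2^{-k}+\frac{56\,rf^2\sqrt b\,q}{\gamma}+\frac{8\sqrt r\,\delta}{\gamma q^2}.
\]
\end{theorem}

\begin{proof}[Proof Outline]
Let $N_t=E_t-\av E_t$. To first order in $q$, we have $\Delta_t=P\Lambda N_t'+N_t\Lambda P'$. Hence $\K(X)$ contains the term $2P\Lambda(\av N_t'XN_t)\Lambda P'$. Its range is $\Span(P)$, and its nonzero eigenvalues are at least $\gamma q^2$. Every other term has a noise matrix as an outer factor, so time averaging shrinks it by $\sqrt b$. See Appendix~\ref{appA}.
\end{proof}

The covariance $\Sigma_v$ enters only through $\delta$, which tends to zero as $\alpha$ grows. The remaining term has the same order, $\sqrt b\,q$, as the bound of \cite{vn} for $v_t=0$.

\subsection{The general result}
Now assume only that $\kappa:=\gamma-2b>0$. Put $\eps=(\kappa/(2rf))^{C_1}$ for a large numerical constant $C_1$, and put $\tau=\eps^3q^2$. The estimator knows the parameters of $\mathcal M$ and has three steps.
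\begin{enumerate}
\item {\em Fit.} Minimize $\|\tilde\K-\hat\K\|_\diamond$, to within $\delta$, over all maps of the form
\[
\tilde\K(X)=\textstyle\sum_j\big[\tr(XH_j)H_j+2H_jXH_j\big],\qquad H_j\text{ symmetric}.
\]
This is a semidefinite program in the matrix $\sum_j\mathrm{vec}(H_j)\mathrm{vec}(H_j)'$.
\item {\em Locate.} Let $\eta(X)=\sum_jH_jXH_j$ and $\Phi(X)=(I+\eta(X)/\tau)^{-1}$. Starting from $I$, apply $\Phi$ a total of $2\lceil\eps^{-4}\rceil+1$ times. Let $\hat P_0$ hold the bottom $r$ eigenvectors of the result.
\item {\em Refine.} For $Z\in\R^{r\times(n-r)}$, let $Q=Q(Z)=\hat P_{0,\perp}+\hat P_0Z$. Let $\hat Z$ minimize $\hat\phi(Z)=\hat\K(QQ',QQ')$ over $\|Z\|_F\le2\sqrt r\,\eps$. Output a basis matrix $\hat P$ for the orthogonal complement of the range of $Q(\hat Z)$.
\end{enumerate}

\begin{theorem}[Recovery whenever $\gamma>2b$]\label{general}
Suppose that Assumptions~\ref{gauss} and~\ref{ddn} hold with $\gamma>2b$, and that $n\ge C$. Let $C_*=(2rf/(\gamma-2b))^{C}$. If $q\le1/C_*$, then, with probability at least $0.99$,
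\[
\SE(\hat P,P)\le C_*\Big(\sqrt b\,q+\frac{(1+\nu)^2\,n}{q^2\sqrt\alpha}\Big).
\]
On the same event, if this bound is below one, Step 3 is a strongly convex problem, and $\hat P$ can be computed in time polynomial in $n$, $\alpha$ and $C_*$.
\end{theorem}

\begin{proof}[Proof Outline]
The expression $P\Lambda N_t'+N_t\Lambda P'$ treats signal and noise directions alike. What separates them is that $N_t$ draws energy at least $(\gamma-b)q^2$ from each signal direction and delivers at most $bq^2$ to each noise direction. The matrices $\Delta_t$ cannot be learned, but every solution $\{H_j\}$ of Step 1 inherits these two inequalities. If $\gamma-b>b$, they force the iterates of $\Phi$ to become small on $\Span(P)$ and to stay bounded below on its complement. The same gap makes $\hat\phi$ strongly convex. See Appendix~\ref{appB}.
\end{proof}

\subsection{Lower bounds}

\begin{theorem}\label{lower}
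\begin{enumerate}
\item Let $\gamma\le2b$, $n\ge4r$ and $\nu\ge1$. For every $q$ and every even $\alpha$, the class $\mathcal M$ contains two models with orthogonal signal subspaces and the same law of $(y_1,\dots,y_\alpha)$. On one of them, any given estimator has $\SE\ge1/\sqrt2$ with probability at least $1/2$.
\item Let $\gamma\le1/2$, $b\ge Cr/n$, $\alpha\ge Cn$, $\nu\ge1$ and $q\le\nu/20$. For every estimator there is a model in $\mathcal M$ on which, with probability at least $0.4$,
\[
\SE(\hat P,P)\ge c\min\Big\{1,\ \sqrt b\,q+\frac{\nu^2n}{q^2\sqrt\alpha}\Big\}.
\]
\end{enumerate}
\end{theorem}
\noindent{\em Proof.} See Appendix~\ref{appD}.

\begin{corollary}[Minimax rate]\label{minimax}
Fix $r$, $f$, $\gamma\le1/2$ and $b_0<\gamma/2$. Let $Cr/n\le b\le b_0$, $\alpha\ge Cn$ and $\nu\ge1$, and let $q$ be below a constant that depends on the fixed quantities. The smallest error that can be guaranteed over $\mathcal M$ with probability $0.99$ is of order
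\[
\min\Big\{1,\ \sqrt b\,q+\frac{\nu^2n}{q^2\sqrt\alpha}\Big\}.
\]
\end{corollary}

{\em Sample complexity.}
For a small target error $\varepsilon$ above a constant multiple of $\sqrt b\,q$, order $\nu^4n^2/(q^4\varepsilon^2)$ samples are necessary and sufficient. The factor $n^2$ is information-theoretic. For fixed $\alpha$, the rate is smallest at $q\asymp(\nu^2n/\sqrt{b\alpha})^{1/3}$. Below this level, more data-dependent noise gives a better estimate.

\section{Discussion of Related Work}\label{related}

{\em Comparison with \cite{vg,vn,nv}.}
PCA in data-dependent noise was introduced in \cite{vg} and developed in \cite{vn,nv}. In our units, the bound of \cite{vn} is at least $\|P_\perp'\Sigma_vP\|+\sqrt b(2q+q^2)f$ divided by a gap term, for every $\alpha$. It applies only when the noise power outside $\Span(P)$ is limited. An example in \cite{vn} shows that ordinary PCA otherwise has error close to one. The bound of \cite{nv} has the same features. Our results remove both the first bias term and the limit on noise power. They do not replace the earlier ones, which cover non-Gaussian data and need far fewer samples when $\Sigma_v$ is small or isotropic.

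{\em Structured noise.}
Leeb and Romanov \cite{lr} whiten by a known noise covariance. HeteroPCA \cite{hetero} removes the bias of an unknown diagonal $\Sigma_v$ when $P$ is incoherent. The recent works \cite{lww,landa} concern noise with an entrywise variance profile. Duchi et al.\ \cite{duchi} allow general non-isotropic noise, but need two or more observations of each signal vector.

{\em Cumulant methods.}
That fourth cumulants ignore Gaussian noise is a standard idea in independent component analysis \cite{jade,brv}. They have also been used there to correct for multiplicative noise \cite{blanco}. Those works, like non-Gaussian component analysis \cite{ngca}, rely on a non-Gaussian signal. Our signal is Gaussian. Moreover, the non-Gaussian subspace of the pooled data contains the noise directions too, and is typically all of $\R^n$.

{\em Changing covariances.}
The closest idea is that changes in covariance can identify a Gaussian model \cite{pc,rigobon}. Stationary subspace analysis \cite{ssa} seeks a subspace on which all the $\Delta_t$ vanish as quadratic forms, as they do on $\Span(P_\perp)$ to first order in $q$. Kir\'aly and Larsen \cite{kl} settle its identifiability for generic covariances, and \cite{spp} treats smoothly varying ones. These works have access to the individual covariances or to local estimates of them. We have one sample per covariance, worst-case $M_t$, and in general no exactly stationary subspace.

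{\em The iteration in Step 2.}
Up to scaling, $\Phi$ is the fixed point map of Helton, Rashid Far and Speicher \cite{hrs}. Hoffmann, Mai and Speicher \cite{hms} used it to compute noncommutative rank, that is, to detect subspaces that a family of matrices shrinks; see also \cite{ggow}. Our contribution here is to show that it finds $\Span(P)$ stably from any approximate decomposition of the cumulant.

\section{Application to PCA with missing signal entries}\label{apps}
Suppose that at time $t$ the signal fails to reach the sensors in an unknown set $\T_t$, while those sensors still record background noise. This is the missing data model of \cite{vn} with $v_t$ added. Let $I_{\T}$ hold the columns of $I$ indexed by $\T$.

\begin{corollary}
Let $y_t=\ell_t-I_{\T_t}I_{\T_t}'\ell_t+v_t$, let Assumption~\ref{gauss} hold, and let $\alpha\ge n^2$. Suppose that every row of $P$ has squared norm at most $\mu^2r/n$. Suppose also that $|\T_t|\le2\pi n$, and that each index lies in $\T_t$ for a fraction of times between $\pi/2$ and $2\pi$, where $0<\pi\le c(\mu^2rf^2)^{-2}$. Then, with probability at least $1-Ce^{-cn}$, the iterates of Theorem~\ref{simple} satisfy
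\[
\SE(\hat P_k,P)\le2^{-k}+C\mu^3r^{5/2}f^2\pi+\frac{C\sqrt r\,(\nu+rf)^2n}{\pi\sqrt\alpha}.
\]
\end{corollary}
\begin{proof}
Here $E_t=-I_{\T_t}I_{\T_t}'P$. Take $q^2=2\mu^2r\pi\le1/2$. Then $E_tE_t'\preceq q^2I_{\T_t}I_{\T_t}'$, so we can take $b=2\pi$. Since $P'E_t=-E_t'E_t$, we have $E_t'\Psi E_t\succeq(1-q^2)E_t'E_t$. Also $\av E_t'E_t\succeq(\pi/2)I$. So we can take $\gamma=1/(8\mu^2r)$, and Theorem~\ref{simple} applies.
\end{proof}

With no entries missing, the subspace is unidentifiable. Losing a small fraction $\pi$ of the signal entries makes it recoverable to within order $\pi$.

\section{Conclusions and Future Work}\label{concl}
Data-dependent noise marks the signal, and this lets us separate the signal from Gaussian noise of any fixed covariance. We found the threshold and the minimax rate for this effect.

Three limitations remain. Near $\gamma=2b$ we need $q$ to be small, and we do not know the threshold for large $q$. We have not optimized the dependence on $r$ and $f$. Finally, we treated only Gaussian data. Some restriction on $v_t$ is unavoidable, since otherwise $v_t$ could be an independent copy of $\ell_t+w_t$ built on another subspace. The weakest sufficient restriction is open.

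\appendix
\section{Proof of Theorem~\ref{simple}}\label{appA}
For a sequence of matrices or scalars $U_t$, let $[U]=\|\av U_tU_t'\|^{1/2}$. This is the spectral norm of the block row $\alpha^{-1/2}(U_1,\dots,U_\alpha)$. Hence it obeys the triangle inequality, and for scalars $\xi_t$ and a fixed matrix $A$,
\[
\|\av U_tV_t'\|\le[U][V],\qquad \|\av\xi_tU_t\|\le[\xi][U],\qquad [AUV]\le\|A\|\,[U]\max_t\|V_t\|.
\]
Subtracting the time average does not increase $[U]$. Put $N_t=E_t-\av E_t$ and $S_t=E_t\Lambda E_t'-\av E_t\Lambda E_t'$. Since $\Sigma_t=(P+E_t)\Lambda(P+E_t)'+\Sigma_v$,
\begin{equation}\label{Delta}
\Delta_t=P\Lambda N_t'+N_t\Lambda P'+S_t .
\end{equation}
Assumption~\ref{ddn} gives $\|\av E_t\|\le[E]\le\sqrt b\,q$, and therefore
\begin{gather}
[N]\le\sqrt b\,q,\qquad [N']\le q,\qquad \av N_t'\Psi N_t\succeq(\gamma-b)q^2I,\label{Nb}\\
[S]\le\sqrt b\,fq^2,\qquad \|S_t\|_*\le2rfq^2,\qquad \|\Delta_t\|_*\le6rfq,\label{Sb}\\
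\|\av\xi_t\Delta_t\|\le2f\|\av\xi_tN_t\|+\|\av\xi_tS_t\|\le3\sqrt b\,fq\,[\xi].\label{xib}
\end{gather}
The only probabilistic input to our upper bounds is the following lemma, proved in Appendix~\ref{appC}.

\begin{lemma}\label{conc}
Let $\alpha\ge n^2$. With probability at least $1-Ce^{-cn}$, both $\|\hat\K-\K\|_{F\to F}$ and $\|(\hat\K-\K)(I)\|$ are at most $\delta$. With probability at least $0.999-Ce^{-cn}$, $\|\hat\K-\K\|_\diamond\le\delta$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{simple}]
Work on the first event of the lemma. Let $X=X_k$ and $d_k=\|XP\|$, so that $d_0=1$ and $d_k=\SE(\hat P_k,P)$ for $k\ge1$. Put
\[
D_0=2P\Lambda(\av N_t'XN_t)\Lambda P'.
\]
The positive semidefinite matrix $\av N_t'(I-X)N_t$ has trace at most $r[N]^2\le rbq^2$. So by \eqref{Nb}, $\av N_t'XN_t\succeq(\gamma-b-rb)q^2I\succeq\frac12\gamma q^2I$. Hence $D_0$ has range $\Span(P)$, and $\lambda_r(D_0)\ge\gamma q^2$.

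Write $\Delta_tX=P\Lambda N_t'X+J_t$ with $J_t=N_t\Lambda P'X+S_tX$. Then $[P\Lambda N'X]\le fq$ and $[J]\le\sqrt b\,fq(d_k+q)\le2fq$. Since $\Delta_tX\Delta_t=(\Delta_tX)(\Delta_tX)'$,
\[
\|2\av\Delta_tX\Delta_t-D_0\|\le4fq[J]+2[J]^2\le8\sqrt b\,f^2q^2(d_k+q).
\]
Next, with $e_i$ the coordinate vectors of $\R^r$, let
\[
\xi_t=\tr(X\Delta_t)=2\textstyle\sum_{i=1}^r(XP\Lambda e_i)'N_te_i+\tr(XS_t).
\]
Then $[\xi]\le2rfq(\sqrt b\,d_k+q)$, and \eqref{xib} gives $\|\av\xi_t\Delta_t\|\le6rf^2q^2(bd_k+\sqrt b\,q)$. Finally, $\|(\hat\K-\K)(X)\|\le\delta+\delta\|I-X\|_F\le2\sqrt r\,\delta$. Adding the three bounds,
\[
\|\hat\K(X)-D_0\|\le8f^2q^2(\sqrt b+rb)d_k+14rf^2\sqrt b\,q^3+2\sqrt r\,\delta .
\]
The Davis--Kahan theorem \cite{dk} and Weyl's inequality give $d_{k+1}\le2\|\hat\K(X)-D_0\|/\lambda_r(D_0)$. Thus
\[
d_{k+1}\le\frac{d_k}2+\frac{28rf^2\sqrt b\,q}{\gamma}+\frac{4\sqrt r\,\delta}{\gamma q^2},
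\]
and the theorem follows by induction.
\end{proof}

\section{Proof of Theorem~\ref{general}}\label{appB}
In this appendix, $x\lesssim y$ and $x=O(y)$ mean $|x|\le(2rf)^Cy$, with $C$ independent of $C_1$. By taking $C_1$ large, every quantity that is $O(\eps)$ can be made smaller than $\kappa^3/128$. The hypothesis on $q$ lets us assume $q\le\eps^2$. We may also assume $\alpha\ge n^2$ and $\delta\le\eps^4q^2$, since otherwise the claimed bound exceeds one.

Work on the event $\|\hat\K-\K\|_\diamond\le\delta$. The map $\K$ is feasible in Step 1, with $H_t=\Delta_t/\sqrt\alpha$. Hence $\|\tilde\K-\K\|_\diamond\le3\delta$. We use these bounds through the inequality
\begin{equation}\label{dual}
|\cR(sI+X,\tilde sI+Y)|\le\|\cR\|_\diamond\,(|s|+\|X\|_*)(|\tilde s|+\|Y\|_*),
\end{equation}
which follows from bilinearity.

{\em Step 1: the fitted matrices inherit the gap.}
Let $A_j=P'H_jP$, $B_j=P_\perp'H_jP$ and $\Gamma_j=P_\perp'H_jP_\perp$. Since $\Psi\Delta_t\Psi=\Psi S_t\Psi$, the bounds \eqref{Sb} and \eqref{dual} give
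\begin{align}
\textstyle\sum_j\big[(\tr\Gamma_j)^2+2\|\Gamma_j\|_F^2\big]&=\tilde\K(\Psi,\Psi)\lesssim q^4+\delta\lesssim\eps^4q^2,\label{G}\\
\textstyle2\sum_j\|H_j\|_F^2&\le\tilde\K(I,I)\lesssim q^2.\label{H}
\end{align}
In particular, $\sum_j\|\Gamma_j\|_F^2\le\tau/2$ and $1+\|\eta(I)\|/\tau\le\eps^{-4}$.

Let $x\in\R^r$ with $\|x\|\le1$. Let $\Pi$ be either the identity or a rank-one orthogonal projection on $\R^{n-r}$. Then
\[
\tilde\K(Pxx'P',P_\perp\Pi P_\perp')=\textstyle\sum_j(x'A_jx)\tr(\Pi\Gamma_j)+2\sum_j\|\Pi B_jx\|^2 .
\]
By Cauchy--Schwarz, \eqref{G} and \eqref{H}, the first sum is $O(\eps^2q^2)$. The same identity and bound hold for $\K$, where $P_\perp'\Delta_tP=P_\perp'N_t\Lambda+O(q^2)$. Comparing the two by \eqref{dual},
\[
\textstyle\sum_j\|\Pi B_jx\|^2=\av\|\Pi P_\perp'N_t\Lambda x\|^2+O(\eps^2q^2).
\]
Put $\tilde B_j=B_j\Lambda^{-1}$, $\beta=\gamma/2$ and $\theta=\kappa/4$, so that $\gamma-b=\beta+2\theta$ and $b=\beta-2\theta$. Replace $x$ by $\Lambda^{-1}x$ in the last display. Use it first with $\Pi=I$, and then with $\Pi$ of rank one, summed over $x=e_1,\dots,e_r$. With \eqref{Nb}, this gives
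\begin{equation}\label{gap}
\textstyle\sum_j\tilde B_j'\tilde B_j\succeq(\beta+\theta)q^2I,\qquad \sum_j\tilde B_j\tilde B_j'\preceq(\beta-\theta)q^2I .
\end{equation}

{\em Step 2: the iterates are trapped.}
Define
\[
L=\theta\Psi,\qquad U=2\Psi+\frac{\tau}{\theta\beta q^2}P\Lambda^{-2}P' .
\]
We claim that $\Phi(L)\preceq U$ and $\Phi(U)\succeq L$.

For the first claim, let $u=Px+P_\perp z$. We use $\|g+h\|^2\ge(1-\theta)\|g\|^2-\|h\|^2/\theta$, and $(1-\theta)(\beta+\theta)\ge\beta$. By \eqref{gap},
\[
u'\eta(L)u=\theta\textstyle\sum_j\|B_jx+\Gamma_jz\|^2\ge\theta\beta q^2\|\Lambda x\|^2-\frac\tau2\|z\|^2 .
\]
Thus $I+\eta(L)/\tau\succeq U^{-1}$, as claimed.

For the second claim, let $M=I+\eta(U)/\tau$ and let $u=P_\perp z$ be a unit vector. By \eqref{gap} and $\beta\le1/2$,
\[
u'Mu=1+\frac2\tau\sum_j\|\Gamma_jz\|^2+\frac1{\theta\beta q^2}\sum_j\|\tilde B_j'z\|^2\le2+\frac1\theta-\frac1\beta\le\frac1\theta .
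\]
So $\theta\|M^{1/2}P_\perp\|^2\le1$. Equivalently $M^{1/2}LM^{1/2}\preceq I$, that is, $L\preceq M^{-1}=\Phi(U)$.

Now suppose $X\succeq sL$ with $0\le s\le1$, and let $s_+=s+(1-s)\eps^4$. The map $\eta$ preserves order, and $I+\eta(L)/\tau\preceq\eps^{-4}I$. Hence
\[
I+\eta(X)/\tau\succeq s\big(I+\eta(L)/\tau\big)+(1-s)I\succeq s_+\big(I+\eta(L)/\tau\big)\succeq s_+U^{-1}.
\]
It follows that $\Phi(X)\preceq U/s_+$, and then that $\Phi(\Phi(X))\succeq s_+\Phi(U)\succeq s_+L$. So every two steps multiply $1-s$ by $1-\eps^4$. Apply this with $s=0$ to the starting points $I$ and $\Phi(I)$. The final iterate $X$ then satisfies $L/2\preceq X\preceq2U$.

The lower bound shows that $X$ has at least $n-r$ eigenvalues that are at least $\theta/2$. So $X\succeq\frac\theta2(I-\hat P_0\hat P_0')$. With the upper bound,
\[
\SE(\hat P_0,P)^2\le\frac2\theta\|P'XP\|\le\frac{4\tau}{\theta^2\beta q^2}\le\frac{128\eps^3}{\kappa^3}\le\eps^2 .
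\]

{\em Step 3: refinement.}
The point $Z_*=-(P'\hat P_0)^{-1}P'\hat P_{0,\perp}$ lies in the feasible ball and satisfies $P'Q(Z_*)=0$. Since $Q'Q\succeq I$,
\begin{equation}\label{chart}
\SE(\hat P,P)\le\|P'Q(\hat Z)\|\le\|\hat Z-Z_*\|_F .
\end{equation}
Choose the basis $P_\perp$ so that $\|P_\perp-\hat P_{0,\perp}\|\le\sqrt2\,\eps$. Then $\|Q-P_\perp\|\lesssim\eps$ on the ball. With $Y_t=Q'\Delta_tQ$, let
\[
\phi(Z)=\K(QQ',QQ')=\av\big[(\tr Y_t)^2+2\|Y_t\|_F^2\big].
\]
Dots denote derivatives in a direction $W$ with $\|W\|_F=1$. Put $V=\dot Q=\hat P_0W$, so $\|V\|_*\le\sqrt r$. The matrix $QQ'-I$ and its first two derivatives have nuclear norm $O(1)$. By \eqref{dual}, the first two derivatives of $\hat\phi-\phi$ are therefore $O(\delta)$.

We first prove convexity. On the ball, $\|Y_t\|_*\lesssim\eps q$ and $\|\ddot Y_t\|_*=2\|V'\Delta_tV\|_*\lesssim q$. Hence
\[
\ddot\phi=\av\big[2(\tr\dot Y_t)^2+4\|\dot Y_t\|_F^2\big]+O(\eps q^2).
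\]
Put $T=V'P\Lambda$ and $\tilde N_t=P_\perp'N_t$. Then $\frac12\le\|T\|_F^2\le f^2$. By \eqref{Delta}, $\dot Y_t=T\tilde N_t'+\tilde N_tT'+O(\eps q)$ in Frobenius norm. By \eqref{Nb},
\begin{align*}
\av\|T\tilde N_t'+\tilde N_tT'\|_F^2&=2\av\|\tilde N_tT'\|_F^2+2\av\tr\big((T'\tilde N_t)^2\big)\\
&\ge2\av\|\tilde N_tT'\|_F^2-2\av\|T'\tilde N_t\|_F^2\ \ge\ 2(\gamma-2b)q^2\|T\|_F^2 .
\end{align*}
So every second directional derivative of $\hat\phi$ on the ball is at least $4\kappa q^2-O(\eps q^2)\ge\kappa q^2$. It is also $O(q^2)$, so projected gradient descent converges linearly, with condition number $O(1/\kappa)$.

Next we bound the gradient at $Z_*$. There $Y_t=Q'S_tQ$, so $|\tr Y_t|\lesssim q^2$ and $[Y]\lesssim\sqrt b\,q^2$. We have
\[
\dot\phi=4\tr\Big(V'\av\big[(\tr Y_t)\Delta_tQ+2\Delta_tQY_t\big]\Big).
\]
The first average has norm $O(\sqrt b\,q^3)$ by \eqref{xib}. The second has norm at most $2[\Delta Q][Y]\lesssim\sqrt b\,q^3$. Hence $\|\nabla\hat\phi(Z_*)\|_F\lesssim\sqrt b\,q^3+\delta$. Strong convexity and $\hat\phi(\hat Z)\le\hat\phi(Z_*)$ now give
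\[
\|\hat Z-Z_*\|_F\le\frac{2\|\nabla\hat\phi(Z_*)\|_F}{\kappa q^2}\lesssim\frac1\kappa\Big(\sqrt b\,q+\frac\delta{q^2}\Big).
\]
Together with \eqref{chart}, this proves the theorem. \qed

\section{Proof of the Concentration Bounds}\label{appC}
We use the following result \cite[Theorem 1]{alpt}. Let $d\le\alpha$ and $\psi\ge1$. Let $G_1,\dots,G_\alpha\in\R^d$ be independent, not necessarily identically distributed, with $\|\langle G_t,x\rangle\|_{\psi_1}\le\psi$ for all unit $x$. Suppose that $\Pr(\max_t\|G_t\|>\psi(d\alpha)^{1/4})\le e^{-\sqrt d}$. Then, with probability at least $1-2e^{-c\sqrt d}$,
\[
\sup_{\|x\|=1}\big|\av\big(\langle G_t,x\rangle^2-\E\langle G_t,x\rangle^2\big)\big|\le C\psi^2\sqrt{d/\alpha}.
\]

\begin{proof}[Proof of Lemma~\ref{conc}]
Divide the data by $\sqrt{\nu+rf}$. Then $\|\Sigma_t\|\le4$ and $\|\Delta_t\|_*\le6$, and we need bounds of the form $Cn/\sqrt\alpha$. Let $G_t=y_ty_t'-\Sigma$ and $F=\av G_t=D-\Sigma$. Isserlis' formula gives $\E\langle X,G_t\rangle G_t=\langle X,\Delta_t\rangle\Delta_t+2\Sigma_tX\Sigma_t$. Hence $\hat\K-\K=\cR_1-\cR_2$, where
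\begin{align*}
\cR_1(X)&=\av\big[\langle X,G_t\rangle G_t-\E\langle X,G_t\rangle G_t\big],\\
\cR_2(X)&=\langle X,F\rangle F+2(FX\Sigma+\Sigma XF+FXF).
\end{align*}
The variable $\langle X,G_t\rangle$ is $\langle X,\Delta_t\rangle$ plus a centered Gaussian quadratic form. So its $\psi_1$ norm is at most $C\|X\|_F$. Put $\rho=\sqrt n\,\alpha^{1/4}\in[n,\sqrt\alpha]$. The chi-square tail bound and $\alpha\le\rho^4$ give
\[
\Pr(\|G_t\|_*>C\rho)\le e^{-9\rho}\le e^{-n}\alpha^{-2}.
\]
Let $\Omega$ be the event that $\|G_t\|_*\le C\rho$ for all $t$. Then $\Pr(\Omega)\ge1-e^{-n}$.

{\em The term $\cR_1$.}
The quoted result with $d=n^2$ gives $\|\cR_1\|_{F\to F}\le Cn/\sqrt\alpha$ with probability at least $1-2e^{-cn}$.

Fix $X$ with $\|X\|_F\le1$, and let $\xi_t=\tr G_t$ and $\zeta_t=\langle X,G_t\rangle$. Then $\cR_1(I,X)=\av(\xi_t\zeta_t-\E\xi_t\zeta_t)$. Replace $\xi_t$ by $\xi_t^\circ=\xi_t1\{|\xi_t|\le C\rho\}$. This leaves the sample values unchanged on $\Omega$. By H\"older's inequality, it changes each mean by at most $C\sqrt n/\alpha$. For $k\ge2$,
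\[
\E|\xi_t^\circ\zeta_t|^k\le(C\rho)^{k-2}(\E\xi_t^4)^{1/2}(\E\zeta_t^{2k})^{1/2}\le k!\,Cn\,(C\rho)^{k-2}.
\]
Let $1\le h\le n$. By Bernstein's inequality, on $\Omega$ and outside an event of probability $2e^{-4h}$,
\[
|\cR_1(I,X)|\le C\big(\sqrt{nh/\alpha}+\rho h/\alpha\big)\le C\sqrt{nh/\alpha}.
\]
Take $h=n$ and $X=uu'$, with $u$ in a $1/4$-net of the sphere of size at most $9^n$. This gives $\|\cR_1(I)\|\le Cn/\sqrt\alpha$ outside an event of probability $2e^{-n}$. Take $h=2$ and $X=I/\sqrt n$. This gives $|\cR_1(I,I)|\le Cn/\sqrt\alpha$ outside an event of probability $0.001$.

{\em The term $\cR_2$.}
We have $\E F=0$. For fixed $X$, Bernstein's inequality gives $|\langle X,F\rangle|\le C\|X\|_F\sqrt{n/\alpha}$ with probability at least $1-2e^{-4n}$. Apply this to the same net, to $X=I$ and to $X=\Sigma$. Then $\|F\|\le C\sqrt{n/\alpha}$, and each of $\|F\|_F$, $|\tr F|$, $|\tr F\Sigma|$ is at most $Cn/\sqrt\alpha\le C$. Now
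\[
\|\cR_2\|_{F\to F}\le\|F\|_F^2+C\|F\|,\qquad \|\cR_2(I)\|\le(|\tr F|+C)\|F\|,
\]
and $\cR_2(I,I)=(\tr F)^2+4\tr F\Sigma+2\|F\|_F^2$. So $\|\cR_2\|_\diamond\le Cn/\sqrt\alpha$.
\end{proof}

\section{Proof of the Lower Bounds}\label{appD}

\begin{proof}[Proof of Theorem~\ref{lower}, part 1]
Let $U_1,\dots,U_4$ be mutually orthogonal $n\times r$ basis matrices. Put $d=q\sqrt{\gamma/2}$ and $h=\sqrt{1+d^2}$. Take $\Lambda=I$, $\Sigma_v=U_2U_2'$, and
\[
P=\frac{U_1-dU_3}h,\qquad W=\frac{dU_1+U_3}h,\qquad E_t=dW+(-1)^tdU_2 .
\]
Then $P'E_t=0$, $E_t'E_t=\gamma q^2I$, and $\av E_tE_t'=d^2(WW'+U_2U_2')\preceq bq^2I$. So the model is in $\mathcal M$. Since $P+E_t=hU_1+(-1)^tdU_2$,
\[
\Sigma_t=h^2(U_1U_1'+U_2U_2')+(-1)^tdh\,(U_1U_2'+U_2U_1').
\]
Exchanging $(U_1,U_3)$ with $(U_2,U_4)$ preserves every $\Sigma_t$, and replaces $P$ by a basis matrix $\tilde P$ orthogonal to it. Finally, $\SE(\hat P,P)^2+\SE(\hat P,\tilde P)^2\ge1$ for every $n\times r$ basis matrix $\hat P$.
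\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}, part 2]
It suffices to prove a bound for each of the two terms. Take $\Lambda=I$.

{\em Reduction to rank one.}
We build a rank-one model, with signal direction $p$, in the first $m=\lceil n/2\rceil$ coordinates. The other $r-1$ signal directions are fixed coordinate vectors among the remaining coordinates. The column of $E_t$ for each of them is $q$ times a vector that cycles through its own set of $\lfloor n/(4r)\rfloor$ unused coordinate vectors. The model is block diagonal. The added blocks satisfy Assumption~\ref{ddn} because $b\ge Cr/n$ and $\alpha\ge Cn$. They are the same under all hypotheses, so they affect neither divergences nor distances between subspaces.

{\em The term $\sqrt b\,q$.}
Take unit vectors $p,\tilde p$ in the first two coordinates with $\|p-\tilde p\|=\sqrt b\,q/2$. Let $R_t$ cycle through the other $m-2$ coordinate vectors. Put $\Sigma_v=0$, $E_t=qR_t/\sqrt2$ and $\tilde E_t=E_t+p-\tilde p$. Both models satisfy Assumption~\ref{ddn}. They generate the same data, because $p+E_t=\tilde p+\tilde E_t$. Since $\SE(p,\tilde p)\ge c\sqrt b\,q$, the bound follows.

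{\em The sampling term.}
Let $\Sigma_v=\nu I-pp'$ and $E_t=qR_t$, where the $R_t$ are independent and uniform on the unit sphere of $\R^m$. Since $\alpha\ge Cm$, we have $\|\av R_tR_t'\|\le2/m$ with probability at least $0.99$ \cite[Theorem 5.39]{versh}. On this event the model is in $\mathcal M$ for every $p$.

Put $s=q/\nu\le1/20$. Given $R_t=R$, the vector $y_t/\sqrt\nu$ has law $N(0,I+A_p)$, where
\[
A_p=s(pR'+Rp'+qRR').
\]
Let $L_{p,R}$ be its density with respect to $N(0,I)$, and let $L_p=\E_RL_{p,R}$. Norms of functions below are taken under $N(0,I)$.

Under $N(0,I+A_p)$ we have $\E e^{u'y-\|u\|^2/2}=e^{u'A_pu/2}$. Hence $L_p$ has the Hermite expansion
\[
L_p=\sum_{k\ge0}\frac{\langle\E_RA_p^{\otimes k},\mathrm{He}_{2k}\rangle}{2^kk!},
\]
where $\mathrm{He}_{2k}$ is the Hermite tensor of order $2k$. For any tensor $T$ of that order, Gaussian hypercontractivity \cite[Chapter 5]{janson} gives
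\[
\|\langle T,\mathrm{He}_{2k}\rangle\|_4\le3^k\|\langle T,\mathrm{He}_{2k}\rangle\|_2\le3^k\sqrt{(2k)!}\,\|T\|_F\le3^k2^kk!\,\|T\|_F .
\]
The terms $k=0,1$ of the expansion do not depend on $p$. For $k\ge2$, the tensor $\E_RA_p^{\otimes k}$ is a sum of $3^k$ terms. Each is a coefficient of size at most $s^k$ times an index permutation of $p^{\otimes j}\otimes\E R^{\otimes i}$, with $j\le k$ and $i=2k-j\ge2$. If $\tilde R$ is an independent copy of $R$, then $\|\E R^{\otimes i}\|_F^2=\E(R'\tilde R)^i\le1/m$. Also $\|p^{\otimes j}-\tilde p^{\otimes j}\|_F\le k\|p-\tilde p\|$. Therefore
\[
\|L_p-L_{\tilde p}\|_4\le\sum_{k\ge2}k(9s)^k\,\frac{\|p-\tilde p\|}{\sqrt m}\le\frac{Cs^2\|p-\tilde p\|}{\sqrt m}.
\]
The matrix $A_p$ has at most two nonzero eigenvalues $a$, each with $|a|\le3s$. So $\|1/L_{p,R}\|_2^2=\prod_a(1+a)^{3/2}(1+3a)^{-1/2}\le C$, and Jensen's inequality gives $\|1/L_p\|_2\le C$. By Cauchy--Schwarz, the divergences between the laws of one sample satisfy
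\[
\mathrm{KL}\le\chi^2\le\|L_p-L_{\tilde p}\|_4^2\,\|1/L_{\tilde p}\|_2\le Cs^4\|p-\tilde p\|^2/m .
\]

Choose $e^{cm}$ unit vectors $u_i\perp e_1$ at mutual distance at least $1/2$. Put $p_i=\sqrt{1-\rho^2}\,e_1+\rho u_i$, where $\rho=c_1\min\{1,m/(s^2\sqrt\alpha)\}$. Then $\SE(p_i,p_j)\ge c\rho$ for $i\ne j$, and the KL divergence between the laws of $\alpha$ samples is at most $Cc_1^2m$. For small $c_1$, Fano's inequality shows that any estimator has error at least $c\rho/2$ with probability at least $1/2$, averaged over $i$ and the $R_t$. Discard the event of probability $0.01$ above. There remain an $i$ and a deterministic sequence $R_t$ that define a model in $\mathcal M$ on which this probability is at least $0.49$. Since $m/s^2\ge\nu^2n/(2q^2)$, the proof is complete.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{vn} N. Vaswani and P. Narayanamurthy, ``Finite sample guarantees for PCA in non-isotropic and data-dependent noise,'' arXiv:1709.06255, 2017.
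\bibitem{jade} J.-F. Cardoso and A. Souloumiac, ``Blind beamforming for non-Gaussian signals,'' {\em IEE Proc. F}, 1993.
\bibitem{vg} N. Vaswani and H. Guo, ``Correlated-PCA: Principal components' analysis when data and noise are correlated,'' {\em NIPS}, 2016.
\bibitem{nv} P. Narayanamurthy and N. Vaswani, ``Fast robust subspace tracking via PCA in sparse data-dependent noise,'' arXiv:2006.08030, 2020.
\bibitem{lr} W. Leeb and E. Romanov, ``Optimal spectral shrinkage and PCA with heteroscedastic noise,'' arXiv:1811.02201, 2018.
\bibitem{hetero} A. R. Zhang, T. T. Cai, and Y. Wu, ``Heteroskedastic PCA: Algorithm, optimality, and applications,'' {\em Ann. Statist.}, 2022.
\bibitem{lww} F. Liu, K. Wang, and W. Wang, ``Geometric bias in eigenspace perturbation under random heterogeneous noise,'' arXiv:2606.11263, 2026.
\bibitem{landa} B. Landa, F. Strino, F. Parisi, R. Li, and Y. Kluger, ``Blind noise equalization for large data matrices under general variance profiles,'' arXiv:2611.08784, 2026.
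\bibitem{duchi} J. Duchi, V. Feldman, L. Hu, and K. Talwar, ``Subspace recovery from heterogeneous data with non-isotropic noise,'' arXiv:2210.13497, 2022.
\bibitem{brv} M. Belkin, L. Rademacher, and J. Voss, ``Blind signal separation in the presence of Gaussian noise,'' {\em COLT}, 2013.
\bibitem{blanco} D. Blanco, B. Mulgrew, M. C. Carri\'on, and D. P. Ruiz, ``ICA in signals with multiplicative noise using fourth-order statistic,'' {\em EUSIPCO}, 2005.
\bibitem{ngca} G. Blanchard, M. Kawanabe, M. Sugiyama, V. Spokoiny, and K.-R. M\"uller, ``In search of non-Gaussian components of a high-dimensional distribution,'' {\em J. Mach. Learn. Res.}, 2006.
\bibitem{pc} D.-T. Pham and J.-F. Cardoso, ``Blind separation of instantaneous mixtures of nonstationary sources,'' {\em IEEE Trans. Signal Process.}, 2001.
\bibitem{rigobon} R. Rigobon, ``Identification through heteroskedasticity,'' {\em Rev. Econ. Stat.}, 2003.
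\bibitem{ssa} P. von B\"unau, F. C. Meinecke, F. Kir\'aly, and K.-R. M\"uller, ``Finding stationary subspaces in multivariate time series,'' {\em Phys. Rev. Lett.}, 2009.
\bibitem{kl} F. Kir\'aly and P. Larsen, ``Fano schemes of generic intersections and machine learning,'' arXiv:1301.3078, 2013.
\bibitem{spp} R. R. Sundararajan, V. Pipiras, and M. Pourahmadi, ``Stationary subspace analysis of nonstationary covariance processes: eigenstructure description and testing,'' arXiv:1904.09420, 2019.
\bibitem{hrs} J. W. Helton, R. Rashid Far, and R. Speicher, ``Operator-valued semicircular elements: solving a quadratic matrix equation with positivity constraints,'' {\em Int. Math. Res. Not.}, 2007.
\bibitem{hms} J. Hoffmann, T. Mai, and R. Speicher, ``Computing the noncommutative inner rank by means of operator-valued free probability theory,'' arXiv:2308.03667, 2023.
\bibitem{ggow} A. Garg, L. Gurvits, R. Oliveira, and A. Wigderson, ``Operator scaling: theory and applications,'' {\em Found. Comput. Math.}, 2020.
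\bibitem{dk} C. Davis and W. M. Kahan, ``The rotation of eigenvectors by a perturbation. III,'' {\em SIAM J. Numer. Anal.}, 1970.
\bibitem{alpt} R. Adamczak, A. E. Litvak, A. Pajor, and N. Tomczak-Jaegermann, ``Sharp bounds on the rate of convergence of the empirical covariance matrix,'' {\em C. R. Math. Acad. Sci. Paris}, 2011; arXiv:1012.0294.
\bibitem{versh} R. Vershynin, ``Introduction to the non-asymptotic analysis of random matrices,'' in {\em Compressed Sensing}, Cambridge Univ. Press, 2012.
\bibitem{janson} S. Janson, {\em Gaussian Hilbert Spaces}, Cambridge Univ. Press, 1997.
\end{thebibliography}
\end{document}
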